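# A Projection Method for Pseudomonotone Equations with Convex Constraints that Tolerates Any Fraction of Faulty Evaluations Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awwal et al. proposed a spectral projection method whose residuals have lower limit zero on solvable Lipschitz pseudomonotone equations with convex constraints. We show that such equations can still be solved at a polynomial rate when an adversary replaces almost half of the function values by arbitrary vectors. For every $\alpha<1/2$ and every Hölder exponent, we give a deterministic derivative-free method for solvable Hölder continuous pseudomonotone equations. If the asymptotic fraction of faulty values is at most $\alpha$ and the other values are exact, its outputs converge to the solution nearest the starting point. Their residuals decay polynomially, with an exponent independent of the dimension. For Lipschitz maps with known Lipschitz and distance bounds, $(2+\eta)E+\mathrm{poly}(1/\varepsilon)$ evaluations give residual $\varepsilon$ in the presence of $E$ faults, where $\eta>0$ is arbitrary and the degree depends only on $\eta$. The constants $1/2$ and $2$ are optimal. If pseudomonotonicity is weakened to the Minty condition, no deterministic method has a dimension-free bound of this form.

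*2020 Mathematics Subject Classification.* 90C56; 65H10; 68Q25

*Keywords.* derivative-free method, hyperplane projection, pseudomonotone map, faulty evaluations, evaluation complexity

## 1. Introduction

We study the system

$$\Omega(z)=0,\qquad z\in Q, \tag{1}$$

where $Q\subset\mathbb R^n$ is closed and convex, and $\Omega:\mathbb R^n\to\mathbb R^n$ is continuous and *pseudomonotone*:

$$\Omega(x)^T(z-x)\ge0\ \Longrightarrow\ \Omega(z)^T(z-x)\ge0\qquad\text{for all }x,z\in\mathbb R^n. \tag{2}$$

When $n$ is large or $\Omega$ is nonsmooth, one prefers methods that use only values of $\Omega$ and store no $n\times n$ matrix. Many of them combine the spectral step of Barzilai and Borwein [1] with the hyperplane projection of Solodov and Svaiter [2, 3]. Zhang and Zhou [4] did so for monotone equations, and Yu et al. [5] added convex constraints. Awwal et al. [6] computed the spectral parameter from inertial points. Their main result [6, Theorem 3.6] states that $\liminf_k\|\Omega(z_k)\|=0$ when $\Omega$ is Lipschitz and pseudomonotone and (1) is solvable.

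Stronger statements are now available. Related methods converge without Lipschitz continuity; see [7] for pseudomonotone equations and [8] for recent work on monotone ones. Dang and Lan [9] obtained dimension-free bounds for generalized monotone variational inequalities, of order $\varepsilon^{-2}$ in the Lipschitz case. Anagnostides et al. [10] obtained bounds polynomial in $n$ and $\log(1/\varepsilon)$. For (1), the common basis of these analyses is the *Minty condition*

$$\Omega(z)^T(z-\widehat z)\ge0\qquad\text{for all }z\in\mathbb R^n, \tag{3}$$

which (2) implies at every zero $\widehat z$. All of them assume that each computed function value is correct.

## 2. Motivation

Suppose that a request for $\Omega(x)$ may return an arbitrary vector. We call an answer *faulty* if it differs from $\Omega(x)$, and write $E(k)$ for the number of faulty answers among the first $k$. Faults are not flagged, and they may be chosen by an adversary who knows the method. All other computation is exact. A similar separation of reliable and unreliable operations is used for linear solvers in [11].

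To see the difficulty, let $\Omega$ be $L$-Lipschitz, let a solution $\widehat z$ lie within distance $D$ of the starting point, and put $K=LD/\varepsilon$ and $h=\varepsilon/(2L)$. A basic projection step from $y\in Q$ with $\|\Omega(y)\|>\varepsilon$ is

$$v=y-h\frac{\Omega(y)}{\|\Omega(y)\|},\qquad y^+=\Gamma_Q\Big(y-\frac h2\,\frac{\Omega(v)}{\|\Omega(v)\|}\Big), \tag{4}$$

where $\Gamma_Q$ is the projection onto $Q$. The angle between $\Omega(y)$ and $\Omega(v)$ is at most $\pi/6$, so (3) gives $\|y^+-\widehat z\|^2\le\|y-\widehat z\|^2-h^2/4$. Hence $32K^2+1$ correct evaluations suffice to reach residual $\varepsilon$.

One fault, however, can add about $hD$ to the squared distance. This argument therefore tolerates only a fraction of order $1/K$ of faults, which vanishes with $\varepsilon$. Majority voting does not remove the difficulty. Against $E$ faults it multiplies the cost by $2E+1$. Against a fixed fraction of faults it needs geometrically growing numbers of repetitions, which preserves convergence but leaves only a logarithmic rate.

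We prove that each fault need cost only $2+\eta$ evaluations, on top of a dimension-free polynomial in $K$ (Theorem 3.6). This leads to convergence at a polynomial rate under any fault fraction below $1/2$ (Theorem 3.8). The reason is that (2) concerns *pairs* of points. Whenever several answers are jointly inconsistent with (2) in a suitable sense, one more evaluation produces two answers that contradict each other, and discarding both removes at least one fault. A hierarchy of nested balls ensures that little other work is lost.

Searching with lies goes back to the Rényi–Ulam game. Rivest et al. [12] treated search on a line, and Spencer and Winkler [13] found thresholds for the fraction of lies. Outliers and corruptions have also been studied in online convex optimization [14] and contextual search [15]. Byzantine-tolerant methods for variational inequalities [16] rely on a majority of honest workers in every round, whereas here long runs of consecutive answers may all be wrong. To our knowledge, a dimension-free polynomial rate for (1) under a fixed fraction of adversarial faults is new.

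Several ingredients are borrowed. Cancelling conflicting votes is the device of Boyer and Moore [17]. Projection onto the intersection of a set and a half-space is from [3]. Subproblems on balls were used for convex minimization in [18]. The fixed point argument in Lemma 3.4 is Browder's [19]. Extracting a certificate of inconsistency from an unsuccessful run appears in [10], where the certificate involves many points.

Section 3 presents the method and its convergence. Section 4 shows that neither the threshold $1/2$ nor the use of pseudomonotonicity is an artefact of the proof, and Section 5 concludes.

## 3. Algorithm (NVPM) and its Global Convergence Results

**Assumption 3.1.**

- $Q\subset\mathbb R^n$ is closed and convex.
- $\Omega$ satisfies (2).
- $\|\Omega(z)-\Omega(x)\|\le\omega(\|z-x\|)$ for all $z,x$, where $\omega(t)=L\max\{t,t^\nu\}$ and $0<\nu\le1$.
- The solution set $S$ of (1) is not empty.

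For $\nu=1$ these are the hypotheses of [6]. By (2) and continuity, $S$ is the set of points $\widehat z\in Q$ that satisfy (3), so it is closed and convex. We write $B(y,r)$ for a closed ball. The projection onto a closed convex set $P$ satisfies

$$\|\Gamma_P(y)-p\|^2\le\|y-p\|^2-\|\Gamma_P(y)-y\|^2\qquad(p\in P). \tag{5}$$

The method takes $z_0\in Q$, positive numbers $R,\rho,\varepsilon,\eta$, and integers $b\ge2$, $d\ge1$. For $0\le i\le d$ and $1\le j\le s$, put

$$\begin{gathered}
s=4b^2,\qquad q=1+1/\eta,\qquad \Lambda=2(s+1)q^s,\\
r_i=Rb^{i-d},\qquad \delta_i=\tfrac\rho2(4b)^{i-d},\qquad w_{ij}=\big\lceil 2(s+1)q^{s-j}\Lambda^i/\eta\big\rceil .
\end{gathered} \tag{6}$$

Each answer counts as one *vote*. A *record* is a pair $(x,g)$ together with some votes, each of which is an answer $g$ received at $x$. The method keeps a *pool* of pending votes and ordered lists of records $\mathcal L_0,\dots,\mathcal L_d$. The list $\mathcal L_0$ holds at most one record. Every other list holds at most $s$, and is *full* when it holds $s$.

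The lists determine compact convex sets $P_d\supset\dots\supset P_0$. Start from

$$P_d=\{z\in B(z_0,R):\operatorname{dist}(z,Q)\le\rho\},\qquad y_{d,0}=z_0 .$$

For $i=d,\dots,1$, let $(x_1,g_1),\dots,(x_m,g_m)$ be the records of $\mathcal L_i$, let $H_j=\{z:g_j^T(z-x_j)\le0\}$, and set

$$y_{i,j}=\Gamma_{P_i\cap H_j}(y_{i,j-1})\quad(1\le j\le m),\qquad y_{i-1,0}=y_{i,m},\qquad P_{i-1}=P_i\cap B(y_{i,m},r_{i-1}). \tag{7}$$

Thus $y_{i,0}\in P_i\subset B(y_{i,0},r_i)$ for every $i$.

The *level* of an answer $g$ at $x$ is $\infty$ if $\|g\|\le\varepsilon$. Otherwise it is the least $i\in\{0,\dots,d\}$ such that

$$\max_{z\in P_i}g^T(x-z)>\delta_i\|g\|, \tag{8}$$

and it is $\infty$ if there is no such $i$.

---

**Algorithm 1: Nested Voting Projection Method (NVPM)**

**Input:** $z_0,R,\rho,\varepsilon,\eta,b,d$. All choices below are made by fixed rules.

**Step 0:** Start with empty lists and an empty pool.

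**Step 1:** Choose $x$ as follows.

- (a) If a list $\mathcal L_i$ with $i\ge1$ is full, take $x\in P_i$ such that, for every $g\in\mathbb R^n$, some record $(x_j,g_j)$ of $\mathcal L_i$ satisfies
$$g^T(x_j-x)\ge0>g_j^T(x_j-x). \tag{9}$$
- (b) Otherwise, if $\mathcal L_0$ is empty, take $x=y_{0,0}$.
- (c) Otherwise, let $(y_{0,0},g_0)$ be the record in $\mathcal L_0$, and take a minimizer $x$ of $g_0^Tz$ over $P_0$.

**Step 2:** Request $\Omega(x)$, and let $g$ be the answer.

**Step 3:** Apply the first rule that fits. To *cancel* $g$ against a vote means to remove both.

- (R1) In case (a), cancel $g$ against a vote of a record satisfying (9).
- (R2) If the pool contains a vote different from $g$, cancel $g$ against it.
- (R3) In case (c), if $g$ has level $0$, cancel it against a vote of the record in $\mathcal L_0$.
- (R4) Put $g$ in the pool. If its level $i$ is finite and the pool now has $w_{ij}$ votes, where $j=|\mathcal L_i|+1$, move these votes to a new record $(x,g)$ at the end of $\mathcal L_i$ and empty $\mathcal L_0,\dots,\mathcal L_{i-1}$.

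**Step 4:** If a record has no votes left, delete it, the later records of its list, and all records in lists of smaller index. Return to Step 1.

---

**Remark 3.2.** Two invariants follow from the rules.

First, (R1) and (R3) are applied only when the pool is empty, and creating a record empties the pool. So the votes in the pool are always equal answers of the same level, all received at the most recently requested point.

Second, a record is deleted whenever an earlier record of its list is deleted, or a list of larger index gains or loses a record. So, while the $j$th record $(x_j,g_j)$ of $\mathcal L_i$ exists, $P_i$ and $y_{i,j-1}$ remain what they were at its creation. In particular $x_j\in P_i\cap H_j$, and the projections in (7) are defined.

**Remark 3.3.** The method stores $O(sd)$ vectors and counters. Its subproblems are projections and linear minimizations over the $\rho$-neighbourhood of $Q$ intersected with at most $d+1$ balls and one half-space. They use no values of $\Omega$, but they cost more than a projection onto $Q$. The point in case (a) can be found from at most $2^s$ linear programs of size $O(s)$, one for each possible support of the weights in the next proof. Our bounds count evaluations of $\Omega$ only.

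**Lemma 3.4.** *Whatever the answers are, the point required in Step 1(a) exists.*

*Proof.* Let $\mathcal L_i$ be full, with records $(x_j,g_j)$ for $1\le j\le s$.

***Claim 1:*** *$\|y_{i,j}-y_{i,j-1}\|>r_{i-1}/2$ for every $j$.*

Put $u=g_j/\|g_j\|$, $y=y_{i,j-1}$ and $p=y_{i,j}$. The record had level $i$ when it was created. Hence some $v\in P_i$ has $u^T(x_j-v)>\delta_i$, while

$$u^T(x_j-z)\le\delta_{i-1}\qquad\text{for all }z\in P_i\cap B(y,r_{i-1}). \tag{10}$$

Suppose that $\|p-y\|\le r_{i-1}/2$. Since $\|v-p\|\le2r_i=2br_{i-1}$, the point $z=p+(v-p)/(4b)$ lies in $P_i\cap B(y,r_{i-1})$. Since $p\in H_j$, we have $u^T(x_j-p)\ge0$. Therefore $u^T(x_j-z)>\delta_i/(4b)=\delta_{i-1}$, contrary to (10).

***Claim 2:*** *$P_i\cap H_1\cap\dots\cap H_s$ is empty.*

If $p$ belonged to this set, then (5) and Claim 1 would give $\|y_{i,0}-p\|^2>s\,r_{i-1}^2/4=r_i^2$. This contradicts $P_i\subset B(y_{i,0},r_i)$.

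Now, for $\mu$ in the unit simplex of $\mathbb R^s$, put

$$x(\mu)=\sum_j\mu_jx_j\in P_i,\qquad f_j(\mu)=\max\{0,\ g_j^T(x(\mu)-x_j)\}.$$

By Claim 2, $\sum_jf_j(\mu)>0$. Brouwer's theorem gives a fixed point $\mu$ of the map $\mu\mapsto f(\mu)/\sum_jf_j(\mu)$. Let $x=x(\mu)$. Then $g_j^T(x_j-x)<0$ whenever $\mu_j>0$. For any $g$ we have $\sum_j\mu_j\,g^T(x_j-x)=0$, so some $j$ with $\mu_j>0$ has $g^T(x_j-x)\ge0$. This is (9). □

**Lemma 3.5.** *Let Assumption 3.1 hold, and suppose that*

$$R\ge\operatorname{dist}(z_0,S)+\rho,\qquad 4^{d+1}R\,\omega(r_0)\le\varepsilon\rho. \tag{11}$$

*If*

$$k>(2+\eta)E(k)+2\Lambda^{d+1}, \tag{12}$$

*then the $k$th point $x$ requested by Algorithm 1 satisfies $\|\Omega(x)\|\le\varepsilon$ and $\operatorname{dist}(x,Q)\le\rho$.*

*Proof.* Every requested point lies in $P_d$, which gives the bound on the distance. After $k$ answers have been processed, let $p$ be the number of cancelled pairs and $a$ the number of votes in the pool.

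***Claim 1:*** *Every cancelled pair contains a faulty answer.*

For (R1), two correct answers satisfying (9) would contradict (2). For (R2), the two answers are different and were given at the same point.

For (R3), suppose that both answers are correct. Then $\|g-g_0\|\le\omega(r_0)$. The second inequality of (11) is equivalent to $2r_0\omega(r_0)\le\varepsilon\delta_0$. Since $x$ minimizes $g_0^Tz$ over $P_0$, every $z\in P_0$ satisfies

$$g^T(x-z)\le(g-g_0)^T(x-z)\le2r_0\,\omega(r_0)\le\varepsilon\delta_0 .$$

But an answer of level $0$ has $\|g\|>\varepsilon$ and satisfies (8) with $i=0$. This is a contradiction.

***Claim 2:*** *A correct answer of level $\infty$ has norm at most $\varepsilon$.*

Let $g=\Omega(x)$ with $\|g\|>\varepsilon$, and let $\widehat z=\Gamma_S(z_0)$. By (11), the point $z=\widehat z-\rho g/\|g\|$ lies in $P_d$. By (3), $g^T(x-z)\ge\rho\|g\|>\delta_d\|g\|$. So the level of $g$ is finite.

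***Claim 3:*** *$k\le(2+\eta)p+a+\Lambda^{d+1}$, and $w_{ij}\le\Lambda^{d+1}$ for all $i,j$.*

We first establish an inequality for the weights. Put $A_i=2(s+1)\Lambda^i$, so that $w_{it}+\Lambda^i\le A_iq^{s-t}/\eta+2\Lambda^i$. Since $q-1=1/\eta$, for $0\le j\le s$ we obtain

$$2\Lambda^i+\sum_{t=j+1}^s\big(w_{it}+\Lambda^i\big)\le A_i(q^{s-j}-1)+2(s-j+1)\Lambda^i\le A_iq^{s-j}. \tag{13}$$

The right side equals $\Lambda^{i+1}$ for $j=0$, and is at most $\eta w_{ij}$ for $j\ge1$. The case $j=0$ gives the stated bound on the weights.

Next we account for votes that are removed without being cancelled. Give each record a *debt*, and call the sum of its debt and its number of remaining votes its *load*. When (R4) creates a record, its debt is the total load of the records removed at that moment. When Step 4 deletes records, their total load is *written off*. Each answer is then counted exactly once in the identity

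$$k=2p+a+(\text{total load})+(\text{total written off}). \tag{14}$$

At all times, the total load of $\mathcal L_0,\dots,\mathcal L_{i-1}$ is at most $\Lambda^i$. This is trivial for $i=0$. If it holds for $i$, then every record of $\mathcal L_i$ has debt at most $\Lambda^i$, so its $t$th record has load at most $w_{it}+\Lambda^i$. Now (13) with $j=0$ proves the assertion for $i+1$. In particular, the total load in (14) is at most $\Lambda^{d+1}$.

Suppose that the $j$th record of $\mathcal L_i$ runs out of votes. The amount written off consists of its debt, the load of the lower lists, and the loads of the later records of $\mathcal L_i$. By (13), it is at most $\eta w_{ij}$. The $w_{ij}$ votes of the exhausted record have been cancelled in $w_{ij}$ pairs. No pair contains votes of two records, because one member of each pair is a fresh answer. Hence the total written off is at most $\eta p$, and (14) proves the claim.

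By Claim 1, $p\le E(k)$. Claim 3 and (12) then give $a>\Lambda^{d+1}$. A pool of finite level would have become a record before reaching this size, so the votes in the pool have level $\infty$. If they were faulty, then $p+a\le E(k)$, and Claim 3 would contradict (12). They are therefore correct, and Claim 2 completes the proof. □

**Theorem 3.6.** *Let Assumption 3.1 hold with $\nu=1$, and let $L$ and a bound $D\ge\operatorname{dist}(z_0,S)$ be known. Let $0<\varepsilon\le LD$ and $K=LD/\varepsilon$. Fix $\eta>0$ and an integer $b>4$, and put $\kappa=\ln\Lambda/\ln(b/4)$. The other parameters of Algorithm 1 can be chosen, without knowledge of the faults, so that its $k$th requested point $x$ satisfies $\|\Omega(\Gamma_Q(x))\|\le\varepsilon$ whenever*

$$k>(2+\eta)E(k)+2\Lambda^2(64K^2)^\kappa. \tag{15}$$

*If $Q=\mathbb R^n$, then $64K^2$ may be replaced by $16K$. In particular, against at most $E$ faults and with constants independent of $n$:*

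1. *for every $\eta>0$, it suffices to make $(2+\eta)E+C_\eta K^{c_\eta}$ evaluations, where $c_\eta=O(\log(2+1/\eta))$;*
2. *for every $\tau>0$, it suffices to make $C_\tau(E+K^{4+\tau})$ evaluations, and $C_\tau(E+K^{2+\tau})$ if $Q=\mathbb R^n$.*

*Proof.* Run Algorithm 1 with tolerance $\varepsilon/2$, $\rho=\varepsilon/(2L)$ and $R=2D$. The first inequality of (11) holds, and the second becomes $(b/4)^d\ge64K^2$. For the least such $d$ we have $\Lambda^{d+1}\le\Lambda^2(64K^2)^\kappa$. Under (15), Lemma 3.5 gives $\|\Omega(\Gamma_Q(x))\|\le\varepsilon/2+L\rho=\varepsilon$.

If $Q=\mathbb R^n$, use tolerance $\varepsilon$, $\rho=D$ and $R=2D$. Then (11) becomes $(b/4)^d\ge16K$, and $\Gamma_Q(x)=x$.

For assertion 1, take $b=8$, so that $\kappa=\log_2514+256\log_2(1+1/\eta)$. For assertion 2, take $\eta=s=4b^2$. Then $2(4b^2+1)\le\Lambda\le2e(4b^2+1)$, so $\kappa\to2$ as $b\to\infty$. □

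**Remark 3.7.** The fault-free bound of order $K^2$ can be retained. First run (4) for at most $32K^2+1$ evaluations, abandoning it if a step is undefined. If it reports a value of norm at most $\varepsilon$ at an iterate $y$, put that answer in a pool and keep requesting $\Omega(y)$. Add equal answers to the pool and cancel unequal ones. Start Algorithm 1 only if no such $y$ is reported or this pool becomes empty.

Without faults, the method stays at an $\varepsilon$-solution after $32K^2+1$ evaluations. With faults, each of the new cancelled pairs contains a faulty answer, so the right side of (15) grows by at most $32K^2+1$.

We now remove the need to know $L$ and $D$. Given $\alpha\in[0,1/2)$ and $\nu$, choose $\eta>0$, $\theta>1$, an integer $b$ and an integer $\lambda\ge2$, in this order, so that

$$(2+\eta)\alpha<1,\qquad b^\nu>4\theta^2,\qquad \lambda^2>\Lambda,\qquad (2+\eta)\alpha\frac{\lambda}{\lambda-1}<1. \tag{16}$$

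---

**Algorithm 2: Restarted NVPM**

**Input:** $z_0\in Q$ and parameters satisfying (16). Set $R_1=1$, and take $z_0$ as the current output. Stage $d=1,2,\dots$ consists of the following steps.

**Step 1:** Run Algorithm 1 from $z_0$ with depth $d$, radius $R_d$ and $\varepsilon=\rho=\theta^{-d}$ for $\lambda^{2d}$ evaluations. Let $x^d$ be the last requested point.

**Step 2:** Request $\Omega(x^d)$ a further $\lambda^{2d+1}$ times. The stage is *accepted* if more than half of these answers have norm at most $\theta^{-d}$.

**Step 3:** If the stage is accepted, make $\Gamma_Q(x^d)$ the current output and set $R_{d+1}=\max\{R_d-1/d,\ 1/d\}$. Otherwise set $R_{d+1}=R_d+1/d$.

---

**Theorem 3.8.** *Let Assumption 3.1 hold, and suppose that $\limsup_kE(k)/k\le\alpha<1/2$. Let $z_k\in Q$ be the current output of Algorithm 2 after $k$ evaluations. Then*

$$\lim_{k\to\infty}z_k=\Gamma_S(z_0)\qquad\text{and}\qquad\|\Omega(z_k)\|=O(k^{-\gamma})\quad\text{for every }\gamma<\frac{\nu\ln\theta}{2\ln\lambda}.$$

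*The parameters, and hence the bound on $\gamma$, can be chosen in terms of $\alpha$ and $\nu$ alone.*

*Proof.* Put $D=\operatorname{dist}(z_0,S)$. The steps that request values have lengths $\lambda^2,\lambda^3,\dots$, so one of length $N$ ends after at most $N\lambda/(\lambda-1)$ evaluations in total. By (16), there is $\beta<1$ such that every sufficiently late step of length $N$ contains at most $\beta N/(2+\eta)<N/2$ faults. Hence, for large $d$, stage $d$ is accepted if and only if $\|\Omega(x^d)\|\le\theta^{-d}$.

We have $0<R_d\le d$. Since $b^\nu>4\theta^2$, the second inequality of (11) holds in all late stages. Since $\lambda^2>\Lambda$, we also have $(1-\beta)\lambda^{2d}>2\Lambda^{d+1}$ for large $d$, which gives (12) for the run in Step 1. By Lemma 3.5,

$$\text{every late stage with }R_d\ge D+\theta^{-d}\text{ is accepted.} \tag{17}$$

Fix $\xi>0$ and let $d$ be large. If $R_d\ge D+\xi$, then (17) gives $R_{d+1}=R_d-1/d$. Otherwise $R_{d+1}\le D+2\xi$. Since $\sum1/d$ diverges and $\xi$ is arbitrary, $\limsup_dR_d\le D$. In particular, infinitely many stages are accepted, for otherwise $R_d\to\infty$.

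Every $x^d$ lies in $B(z_0,R_d)$ and within $\theta^{-d}$ of $Q$. So the output $z^d=\Gamma_Q(x^d)$ of a late accepted stage satisfies

$$\|z^d-z_0\|\le R_d,\qquad\|\Omega(z^d)\|\le(1+L)\theta^{-\nu d}. \tag{18}$$

These outputs are bounded, and each of their cluster points is a solution within distance $D$ of $z_0$. The only such solution is $\Gamma_S(z_0)$. This proves convergence. It also shows, by (18), that $R_d\to D$ along the accepted stages.

Let $d<d'$ be consecutive accepted stages. By Step 3,

$$\sum_{t=d+1}^{d'-1}\frac1t\le R_{d'}-R_d+\frac1d\longrightarrow0,$$

so $d'/d\to1$. While $z^d$ is the current output we have $k\le\lambda^{2d'+2}$, and therefore $d\ge(1-o(1))\ln k/(2\ln\lambda)$. The rate now follows from (18). □

## 4. Lower Bounds on Two Families of Test Problems

In place of numerical experiments, we give two families of problems that limit what any method can achieve. Throughout, $Q=\mathbb R^n$ and $z_0=0$.

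**Proposition 4.1.** *Even for strongly monotone affine maps with $L=D=1$, no deterministic method guarantees residual below $1$ after $2E$ evaluations with at most $E$ faults. Nor does any guarantee $\|\Omega(z_k)\|\to0$ whenever $\limsup_kE(k)/k\le1/2$.*

*Proof.* Let $\Omega_\pm(z)=z\pm e_1$. At every $z$, one of $\|\Omega_+(z)\|$ and $\|\Omega_-(z)\|$ is at least $1$. Answer the requests alternately by $\Omega_+$ and $\Omega_-$. For either map, at most $\lceil k/2\rceil$ of the first $k$ answers are faulty, and the outputs are the same for both. □

The second family shows that Theorem 3.6 cannot be derived from the Minty condition (3). We use the following consequence of the lower bound of Hirsch, Papadimitriou and Vavasis [20].

> For each $m\ge3$ and each $m$-dimensional cube there are $M,c_0>0$ such that, for all small $h>0$, a deterministic algorithm that finds a point $p$ with $\|f(p)-p\|\le h$ for every $M$-Lipschitz self-map $f$ of the cube needs at least $c_0h^{2-m}$ evaluations of $f$ in the worst case.

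We compose such maps along a tree. A different recursive construction, also making points with many labels hard to find, appears in [21].

**Theorem 4.2.** *For all $C,c\ge1$ there is a dimension $n$ in which no deterministic method has the following property. Given $L,D,\varepsilon$ and $E$, it returns $z$ with $\|\Omega(z)\|\le\varepsilon$ within $C(E+(LD/\varepsilon)^c)$ evaluations, whenever $\Omega$ is $L$-Lipschitz, (3) holds at a zero $\widehat z$ with $\|\widehat z\|\le D$, and at most $E$ answers are faulty.*

*Proof.* Choose integers $m>c+2$ and $t$ such that $\beta:=(m/(m+1))^t\le1/(4C)$, and let $n=(m+1)^t$. Suppose that such a method exists in $\mathbb R^n$.

Let $\Delta$ be the unit simplex with coordinates indexed by $0,\dots,m$. Fix $a>0$ and an $m$-dimensional cube in $\Delta$ on which all coordinates are at least $2a$. Let $f$ be an $M$-Lipschitz self-map of the cube, extended to $\Delta$ by first projecting onto the cube. Write $[r]=\min\{1,\max\{0,r\}\}$. For $0<h\le a$, put

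$$\sigma_l(p)=\big[1+(p_l-f_l(p))/h\big],\qquad p\in\Delta,\quad 0\le l\le m .$$

These functions have three properties:

- Some $\sigma_l(p)$ equals $1$, because $p$ and $f(p)$ have the same coordinate sum.
- If $\sigma_l(p)>0$, then $p_l>a$.
- If all $\sigma_l(p)$ are positive, then $\|f(p)-p\|\le2mh$, and the same holds for the projection of $p$ onto the cube.

Index the coordinates of $x\in\mathbb R^n$ by the words of length $t$ over $\{0,\dots,m\}$. For a word $v$ of length $|v|\le t$, let $X_v$ be twice the sum of the $x_j$ over the words $j$ beginning with $v$. For $|v|<t$ and $j=j_1\cdots j_t$, put

$$p^v(x)=\Gamma_\Delta\big(a^{-|v|}(X_{v0},\dots,X_{vm})\big),\qquad \pi_j(x)=\min_{1\le i\le t}\sigma_{j_i}\big(p^{j_1\cdots j_{i-1}}(x)\big).$$

By the first property, $\max_j\pi_j(x)=1$. With $\mathbf 1=(1,\dots,1)^T$, define

$$\begin{gathered}
\varphi_j(x)=[2\pi_j(x)-1],\qquad \chi(x)=[2\cdot\mathbf 1^Tx-1],\\
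A(x)=\chi(x)\varphi(x)-(1-\chi(x))\mathbf 1,\qquad \Omega^j(x)=[1-2\pi_j(x)]\,A(x).
\end{gathered}$$

Each $\Omega^j$ is Lipschitz with constant $L=C_1/h$, where $C_1$ does not depend on $f$ or $h$. Also, $\Omega^j(x)=A(x)$ whenever $\pi_j(x)=0$.

***Claim 1:*** *$\Omega^j$ vanishes at $e_j$ and satisfies (3) there.*

If $\xi\in\mathbb R^{m+1}$ has coordinate sum at least $1$, then $\Gamma_\Delta(\xi)_l=\max\{\xi_l-\zeta,0\}$ for some $\zeta\ge0$. Hence $X_v\ge a^{|v|}$ and $\sigma_l(p^v(x))>0$ together imply $X_{vl}\ge a^{|v|+1}$. By induction along the word $i$, if $\mathbf 1^Tx\ge1/2$ and $\pi_i(x)>0$, then $x_i>0$.

If $\Omega^j(x)\ne0$, then $\varphi_j(x)=0$, and so

$$A(x)^T(x-e_j)=\chi(x)\sum_i\varphi_i(x)x_i+(1-\chi(x))(1-\mathbf 1^Tx).$$

Both terms are nonnegative, which proves (3). Continuity and (3) give $\Omega^j(e_j)=0$.

Call $x$ *revealing* if, for some word $v$, all the numbers $\sigma_l(p^v(x))$ are positive.

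***Claim 2:*** *If $x$ is not revealing, then at most $\beta n$ of the $\pi_j(x)$ are positive, and $\|A(x)\|\ge1/3$.*

Each word has at most $m$ continuations with positive $\sigma_l$, so at most $m^t=\beta n$ of the $\pi_j(x)$ are positive. Thus $\varphi(x)$ has a coordinate equal to $0$ and another equal to $1$. The corresponding coordinates of $A(x)$ are $\chi-1$ and $2\chi-1$, and one of them has absolute value at least $1/3$.

Now take $D=1$, $\varepsilon=1/4$ and $E=\lceil(4L)^c\rceil$. Run the method, answering every request by $A$, for at most $2CE$ evaluations. Let $\bar x$ be its output, or any point if it has not stopped.

Suppose that neither $\bar x$ nor any requested point is revealing. By Claim 2, the average over $j$ of the number of answers that are faulty for $\Omega^j$ is at most $2\beta CE\le E/2$. So for at least $n/2$ indices $j$ there are at most $E$ faults. At most $n/4$ indices have $\pi_j(\bar x)>0$. Hence, for some $j$, the run is admissible for $\Omega^j$ and $\|\Omega^j(\bar x)\|=\|A(\bar x)\|\ge1/3>\varepsilon$. This contradicts the assumed property.

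One of these points is therefore revealing. Computing $A$ and all the $\sigma_l(p^v)$ at a point takes fewer than $n$ evaluations of $f$. So, for every $f$, we find a point with $\|f(p)-p\|\le2mh$ using $O(h^{-c})$ evaluations. Since $c<m-2$, this contradicts [20] for small $h$. □

## 5. Conclusions

Under the hypotheses of [6, Theorem 3.6], and also for Hölder continuous maps, problem (1) can be solved at a dimension-free polynomial rate when any fixed fraction below $1/2$ of the function values is arbitrarily wrong. The threshold is optimal, and the corresponding evaluation bound fails for deterministic methods under the Minty condition alone.

The results concern evaluation counts. The degree of the polynomial is large when the fault fraction is close to $1/2$, correct answers are assumed exact, and the method has not been tested numerically. It remains open whether $O(E+K^2)$ evaluations suffice, and whether small errors in the correct answers can be tolerated at the same threshold.
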